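\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tor}{Tor}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}{Definition}

\begin{document}

\title{On the Supports That Permit Phase Retrieval of Almost Every Complex Sparse Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsity is the standard prior in crystallographic phase retrieval, but it does not make the solution unique on every support. This paper determines exactly where it does, for almost every complex signal. Consider any finite abelian group, that is, a periodic grid of any size and dimension, and any support of size $k\ge3$. Unless the support belongs to one of four explicit families, the full set of Fourier magnitudes determines almost every complex signal on it among all $k$-sparse signals, up to global phase, shift and conjugate reflection. On the four families almost no signal is determined. We also give a necessary and sufficient condition for almost everywhere uniqueness with arbitrary complex measurement vectors, under a connectivity assumption on their restrictions to the support. Real-valued signals are not covered.
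\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, sparsity, partition property, periodic autocorrelation.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{diffraction} experiment records the magnitude of a Fourier transform and loses its phase. For a crystal the signal is periodic, so the transform cannot be oversampled, and the missing information has to come from sparsity. The first question is then whether a sparse solution is unique.

For real measurement vectors, uniqueness is a matter of ranks. The complement property characterizes injectivity \cite{BCE,BCMN}, and a weaker rank condition characterizes recovery of almost every signal \cite{FMNW}. Ohlsson and Eldar \cite{OE} introduced the $k$-complement property and derived from it a guarantee for sparse signals. For complex vectors the complement property is only necessary \cite{BCMN}. It is known that $2M$ generic vectors determine almost every signal in $\C^M$ \cite{BCE}, but this says nothing about a given ensemble. In particular, as observed in \cite{OE}, a complement property cannot decide uniqueness for Fourier measurements.

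The Fourier guarantees of \cite{Ranieri,OE} assume zero padding and a collision free support, which limits the sparsity to the order of the square root of the length. With zero padding, almost every signal is determined if its support is not equispaced \cite{JOH}. The periodic problem is less well understood. Bendory and Edidin \cite[Conj.~4.7]{BE} conjectured that a generic signal with support $S\subset\Z_N$ is determined whenever $S$ has more than $|S|$ differences up to sign, and they showed that arithmetic progressions fail. Uniqueness has since been proved for sparsity in a generic basis \cite{ES}, and local stability for real signals on random supports of size $N^{1-\varepsilon}$ \cite{ZZ}.

We prove two results. Theorem~\ref{thm:general} is a complex, almost everywhere counterpart of the $k$-complement condition. It is necessary and sufficient, provided the restricted measurement vectors are nonzero, span, and have no cut in the sense defined below. Theorem~\ref{thm:fourier} is the main result. It classifies all supports of size $k\ge3$, in all finite abelian groups, on which the Fourier magnitudes determine almost every complex signal. No further assumption on the size of the support, on collisions or on randomness is made. The list of exceptions resembles Kemperman's list of sets with small sumset \cite{Kemperman}.

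Several ideas are borrowed. The use of the dual variety together with a degree modulo two follows the work of Gortler, Healy and Thurston on global rigidity \cite{GHT}, and contact loci are a standard tool for identifiability \cite{CC}. Beyond textbook facts, the proofs use a theorem of Ghezzi \cite{Ghezzi} and a theorem of Loewy \cite{Loewy}. Both are stated where they are needed.

\section{The Phase Retrieval Problem}
Let $\varphi_1,\dots,\varphi_N\in\C^M$. We observe $|\langle x,\varphi_n\rangle|^2$, $n=1,\dots,N$, and seek a $k$-sparse $x\in\C^M$, meaning one with at most $k$ nonzero entries. The measurement space of a support $S$ is
\begin{equation}
V(S)=\{(\langle x,\varphi_n\rangle)_{n=1}^N:\ \supp x\subseteq S\}\subseteq\C^N .
\end{equation}
\emph{Almost every} refers to Lebesgue measure. \emph{Generic} means outside a suitable proper Zariski closed subset.

\subsection{Measurement Spaces}
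Vectors in $\C^N$ are multiplied entrywise, and $\lambda\cdot z=\sum_n\lambda_nz_n$. Orthogonality refers to this bilinear form. A \emph{unit} is a vector without zero entries, and a subspace is \emph{full} if it contains a unit. For subspaces $A,B$, the span of all products is $AB$. We write $A\sim B$ if $A=uB$ with all $|u_n|=1$.

For an index set $I$, let $A|_I=\one_IA$, and let $A_I$ consist of the vectors of $A$ supported in $I$. Put $r_A(I)=\dim A|_I$ and
\begin{equation}
\begin{aligned}
\kappa_A(I)&=r_A(I)+r_A(I^c)-\dim A\\
&=r_A(I)-\dim A_I .
\end{aligned}
\end{equation}
The function $\kappa_A$ is submodular, and $\kappa_A(I)=\kappa_A(I^c)$.

\begin{df}[Connectedness and cuts]
A full space $A$ is \emph{connected} if $\kappa_A(I)\ge1$ whenever $I$ and $I^c$ are nonempty. A \emph{cut} of $A$ is a set $I$ with $|I|,|I^c|\ge2$ and $\kappa_A(I)\le1$.
\end{df}

The indicators of the level sets of a vector $u$ are polynomials in $u$. Hence a full space $A$ is connected iff only constant $u$ satisfy $uA\subseteq A$. Every full space is the direct sum of its restrictions to the blocks of a unique partition, its \emph{components}, on each of which it is connected. If $N\ge2$, a connected space contains no coordinate vector.

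The following lemma is a form of the dimension formula in \cite{Draisma} and of Kneser's theorem for codes \cite{MZ}.

\begin{lem}\label{lem:kneser}
Let $A,B$ be full, and let $T=bA+aB$ for generic $(a,b)\in A\times B$. If $T$ is connected, then $\dim T=\dim A+\dim B-1$. If $AB$ is connected, then $\dim AB\ge\dim A+\dim B-1$.
\end{lem}
\begin{proof}
The kernel of $(v,w)\mapsto bv+aw$ consists of the pairs $(ua,-ub)\in A\times B$. Its dimension is locally constant, so such a pair extends smoothly along $(a+s\alpha,b)$ for any $\alpha\in A$. Differentiating in $s$ gives $ub\alpha\in T$. Likewise $uaB\subseteq T$, and so $uT\subseteq T$. If $T$ is connected, $u$ is constant, which is the first claim. If $\one_IT\subseteq T$ for generic $(a,b)$, then $\one_IAB\subseteq AB$. Thus $T$ is connected whenever $AB$ is.
\end{proof}

\subsection{Intensities as Products}
Let $V$ be full, of dimension $k\ge2$, and let $W=\overline V$. Let $X=X(V)$ be the Zariski closure of $\{ab:a\in V,\ b\in W\}$. It contains all intensity vectors $v\bar v$. The pairs $(v,\bar v)$ are a real form of $V\times W$, so a property of generic $(a,b)$ holds at $(v,\bar v)$ for almost every $v$. We count factorizations $z=ab$ up to $(a,b)\mapsto(\tau a,b/\tau)$, $\tau\in\C\setminus\{0\}$. The tangent space of $X$ at a generic point $z=ab$ is
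\begin{equation}
T=bV+aW .
\end{equation}

Suppose that $T$ is connected. Then $V$ and $W$ are connected, $\dim X=2k-1<N$, and a generic $z$ has finitely many factorizations. For generic $(a,b)$ and generic $\lambda\in T^\perp$, define
\begin{equation}
\begin{aligned}
K&=\{v\in V:\lambda\perp vW\},\\
L&=\{w\in W:\lambda\perp wV\},\qquad E=KL .
\end{aligned}
\end{equation}
The spaces $K\ni a$ and $L\ni b$ are the two kernels of a $k\times k$ matrix. We call their common dimension $c$ the \emph{corank} of $V$.

Let $\mathcal N$ be the closure of the set of pairs $(z,\lambda)$ with $z$ a smooth point of $X$ and $\lambda\perp T_zX$. Its second projection is the dual variety $X^\vee$. The biduality theorem \cite[Ch.~1]{GKZ} states that the fiber of $\mathcal N$ over a generic $\lambda\in X^\vee$ is the linear space $(T_\lambda X^\vee)^\perp$.

\begin{lem}\label{lem:contact}
Let $T$ be connected. Then:
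\begin{enumerate}
\item[(a)] Every factorization of $z=ab$ lies in $K\times L$.
\item[(b)] The products of elements of $K$ and $L$ are dense in $E$, and $E=bK+aL=(T_\lambda X^\vee)^\perp\subseteq X$ has dimension $2c-1$.
\item[(c)] $E$, $K$ and $L$ are connected, and $r_K=r_L$.
\end{enumerate}
\end{lem}
\begin{proof}
By generic smoothness there is a dense open set $X_0$ of smooth points of $X$ on which $T_{z'}X=b'V+a'W$ for every factorization $z'=a'b'$. For such a factorization, $(z',\lambda)\in\mathcal N$ iff $(a',b')\in K\times L$. This gives (a). It also shows that the linear fiber of $\mathcal N$ over $\lambda$, which meets $X_0$ at $z$, is the closure of the set of products from $K\times L$. So this fiber is $E$, and $\dim E\le2c-1$. Since $bV\cap aW=\C z$, the subspace $bK+aL$ has dimension $2c-1$. This gives (b).

Suppose that $\one_IE\subseteq E$ generically, and let $u=\one+\one_I$. Then $uz\in E\subseteq X$ for generic $z$, so $uX=X$. Therefore $(uz,\lambda)\in\mathcal N$ implies $(z,u\lambda)\in\mathcal N$. Thus $u$ preserves $T^\perp$, and hence $T$, so $u$ is constant. It follows that $E$ is connected, and then so are $K$ and $L$. Finally, the triples $(a,b,\lambda)$ form an irreducible variety. The map $(a,b,\lambda)\mapsto(\bar b,\bar a,\bar\lambda)$ preserves it and replaces $K$ by $\overline L$, so the generic ranks agree.
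\end{proof}

\section{Uniqueness in Sparse Phase Retrieval}
We treat arbitrary measurement vectors first. The Fourier case, where the group structure makes the answer explicit, follows in Section~\ref{sec:fourier}.

\subsection{Complex Measurement Vectors and a Sparse Complex Signal}

\begin{df}[Partition property]
A full space $V$ of dimension $k$ has the \emph{partition property} if every partition of the indices into $m\ge2$ nonempty blocks $I_j$ satisfies
\begin{equation}\label{eq:part}
\sum_{j=1}^m\bigl(2r_V(I_j)-1\bigr)\ge2k .
\end{equation}
\end{df}

For $m=2$ this is the real condition of \cite{FMNW}. If the $I_j$ are the components of $T$, then by Lemma~\ref{lem:kneser} the left side equals $\dim T\le2k-1$. So either $T$ is connected, or its components violate \eqref{eq:part}.

\begin{thm}[Unique recovery in the sparse complex case]\label{thm:general}
Let $|S|=k\ge2$. Assume that $V=V(S)$ is full, has dimension $k$, and has no cut. Then almost every $x$ supported on $S$ is the only $k$-sparse solution, up to a global phase, iff all of the following hold:
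\begin{enumerate}
\item[(C1)] $V$ has the partition property.
\item[(C2)] $\dim V\overline V\ge2k$.
\item[(C3)] $V\not\sim\overline V$.
\item[(C4)] No support $S'\ne S$ of size $k$ has $V(S')\sim V$ or $V(S')\sim\overline V$.
\end{enumerate}
If one of them fails, almost every such $x$ has a second solution.
\end{thm}

For example, if $N\ge2k$ and any $k$ of the restricted measurement vectors are independent, then there is no cut and (C1) holds.

The proof classifies the spaces of corank $c\ge2$, in several lemmas. For $t\in\C^N$ with distinct entries, put
\[
P_j=\operatorname{span}\{\one,t,\dots,t^j\},\qquad A^{(j)}=\{v:vP_j\subseteq A\}.
\]
A subspace invariant under multiplication by $t$ is spanned by coordinate vectors. Note also that $\dim(A+tA)=2\dim A-\dim A^{(1)}$.

\begin{lem}\label{lem:chain}
(a) If $A\ne0$ contains no coordinate vector, then $\dim A^{(1)}<\dim A$. If the difference is one, then $A=\gamma P_{\dim A-1}$ for some $\gamma$.

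(b) Let $\dim K=\dim L=c$, $N\ge2c+1$, and $KL=\gamma P_{2c-2}$ with $\gamma$ a unit. Then there are units $\gamma_1,\gamma_2$ with
\begin{equation}\label{eq:rs}
K=\gamma_1P_{c-1},\qquad L=\gamma_2P_{c-1}.
\end{equation}
\end{lem}
\begin{proof}
(a) The space $A$ is not $t$-invariant, which gives the inequality. Multiplication by $t$ embeds $A^{(1)}/A^{(2)}$ in $A/A^{(1)}$. So if the difference is one and $\dim A\ge2$, then $A^{(1)}$ satisfies the same hypothesis, and $A=A^{(1)}+tA^{(1)}$. Now use induction.

(b) The space $KL$ is full and contains no coordinate vector, so the same holds for $K$. By Lagrange interpolation, $(KL)^\perp=\gamma'P_{N-2c}$ with $\gamma'$ a unit. Thus $KP_{N-2c}\perp\gamma'L$, and $\dim KP_{N-2c}\le N-c$. The chain $K\subset KP_1\subset\dots\subset KP_{N-2c}$ consists of full proper subspaces, so it increases strictly, and hence by exactly one at each step. Part (a) applies to $K$, and likewise to $L$.
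\end{proof}

\begin{lem}\label{lem:cut}
Let $T$ be connected and $c\ge2$. If $K$ has a cut, then so does $V$.
\end{lem}
\begin{proof}
A cut $J$ of $K$ has $\dim K_J+\dim K_{J^c}=c-1\ge1$. Choose $J$ minimal among the cuts with $K_J\ne0$. The support of $K_J$ is again such a cut, so $K_J$ is full on $J$. Let $d=\dim K_J$, so that $r_K(J)=r_L(J)=d+1$. Products are dense in $E|_J$, so $\dim E|_J\le2d+1$. As $E$ is connected, $\dim E_J\le2d$.

We first show that $E_J=K_JL$ and that this space is connected on $J$. Let $J_1,\dots,J_q$ be the components of $K_JL$ on $J$, and let $d_s=\dim(K_J)|_{J_s}$. If $d_s=r_K(J_s)$, then $E|_{J_s}=(K_JL)|_{J_s}\subseteq E$, which is impossible. So $r_K(J_s)=d_s+1$, and Lemma~\ref{lem:kneser} gives
\[
2d\ge\dim E_J\ge\dim K_JL\ge\sum_s2d_s\ge2d .
\]
Hence $E_J=K_JL$, and $K_J$ is the direct sum of its restrictions to the $J_s$. Each $J_s$ is then a cut with $K_{J_s}\neq0$, and minimality gives $q=1$.

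Now let $B=\{w\in W|_J:\lambda\perp wV_J\}$. It contains $L|_J$. The elements of $K_J$ impose no condition on $w$, so $\dim B\ge\kappa_V(J)+d$. Move $\lambda$ along a curve in $X^\vee$. Any $v\in K_J$ extends smoothly to vectors $v(s)\in V_J$ with $\lambda(s)\perp v(s)W|_J$. For $w\in B$, differentiation gives
\[
\dot\lambda\cdot(vw)=-\lambda\cdot(\dot vw)=0 .
\]
By Lemma~\ref{lem:contact}(b), $vw\in E_J$. So $K_JB=E_J$, and Lemma~\ref{lem:kneser} yields $2d\ge d+\dim B-1$. Thus $\kappa_V(J)\le1$.
\end{proof}

We next need the extension of Green's strong Castelnuovo lemma \cite{Green} to points in special position.

\begin{thm}[Ghezzi \cite{Ghezzi}]\label{thm:ghezzi}
Let $R$ be the homogeneous coordinate ring of a finite set of distinct points spanning $\PP^n$, $n\ge2$, viewed as a module over the polynomial ring. If $\Tor_{n-1}(R,\C)_n\ne0$, then the points lie on a rational normal curve, or in the union of two linear subspaces whose dimensions are positive and add up to $n$.
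\end{thm}

\begin{lem}\label{lem:castel}
Let $T$ be connected, let $V$ have no cut, and let $c\ge2$. Then either $X$ is a hyperplane, or $N\ge2c+1$ and \eqref{eq:rs} holds for some $t$ with distinct entries.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:cut}, $K$ has no cut. Since $N\ge4$, no two coordinates are proportional on $K$, or on $E\supseteq bK$. The coordinates thus give $N$ distinct points spanning $\PP(E^*)=\PP^n$, where $n=2c-2$.

We check the hypothesis of Theorem~\ref{thm:ghezzi} by the Green--Lazarsfeld construction \cite{Green}. The linear form $z=ab$ vanishes at none of the points, so we may compute $\Tor$ modulo $z$. We have $E/\C z=E_1\oplus E_2$, where $E_1,E_2$ are the images of $bK$ and $aL$. Moreover $E_1E_2=0$ in $R/zR$, because $(bv)(aw)=z(vw)$. Let $\omega_i$ generate the top exterior power of $E_i$, and let $\partial$ be the Koszul differential. Then $\partial\omega_1\wedge\omega_2$ and $\omega_1\wedge\partial\omega_2$ are independent cycles. The boundaries in this degree are the multiples of $\partial(\omega_1\wedge\omega_2)$. So $\Tor_{n-1}(R,\C)_n\ne0$.

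Suppose first that the points lie on a rational normal curve, that is, $E=\gamma P_{2c-2}$. If $N\ge2c+1$, use Lemma~\ref{lem:chain}(b). Otherwise $N=2c=2k$, and $X=E$ is a hyperplane.

In the other case there is a set $I$ with $\kappa_E(I)=1$ and $E_I,E_{I^c}\ne0$. In particular $|I|,|I^c|\ge2$. Then $E$ is a hyperplane in $\tilde E=E|_I\oplus E|_{I^c}$, say $E=\tilde E\cap\nu^\perp$. Let $I_1,\dots,I_m$ be the components of $\tilde E$. Put $\tilde K=\bigoplus K|_{I_j}$ and $\tilde L=\bigoplus L|_{I_j}$, both of dimension $\tilde c$. Lemma~\ref{lem:kneser} gives $2c=\dim\tilde E\ge2\tilde c-m$.

The form $\nu\cdot(vw)$ on $\tilde K\times\tilde L$ is block diagonal. No block vanishes, since $E$ is connected, so its rank $\rho$ is at least $m$. The annihilator of $L$ in $\tilde K$ contains $K$, and its dimension is at most $(\tilde c-\rho)+(\tilde c-c)\le c$. Therefore $\rho=m$, and $K$ contains the left kernel of the form. So $K$ contains a hyperplane of every $K|_{I_j}$, that is, $\kappa_K(I_j)\le1$. As $K$ has no cut, every $I_j$ is a singleton. Hence $\tilde E=\C^N$, and $X=E$ is a hyperplane.
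\end{proof}

\begin{lem}\label{lem:three}
Let $T$ be connected and $c\ge3$, and suppose that \eqref{eq:rs} holds generically. Then $V=\gamma P_{k-1}$ and $W=\gamma'P_{k-1}$ for some $t$ with distinct entries and some units $\gamma,\gamma'$.
\end{lem}
\begin{proof}
Stratify the vectors $t$ with distinct entries by the numbers $e_j=\dim V^{(j)}$ and $e_j'=\dim W^{(j)}$. Consider the map
\[
(t,v,w,p,q)\longmapsto\bigl(v\,p(t),\,w\,q(t)\bigr)\in V\times W,
\]
where $v\in V^{(c-1)}$, $w\in W^{(c-1)}$, and $p,q$ are polynomials of degree less than $c$. By hypothesis it is dominant. It stays dominant when $t$ is restricted to a suitable irreducible component $Y$ of a stratum. A M\"obius transformation of $t$ multiplies each $P_j$ by a unit. The M\"obius group is connected, so it preserves $Y$ wherever it is defined. This group and the scalings of $v$ and $w$ give fibers of dimension at least five, so
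\begin{equation}\label{eq:low}
\dim Y\ge2k+5-2c-e_{c-1}-e'_{c-1}.
\end{equation}

The map $(t,v,w,\alpha,\beta)\mapsto(v(t-\alpha),w(t-\beta))$, with $t\in Y$, $v\in V^{(1)}$, $w\in W^{(1)}$ and scalars $\alpha\ne\beta$, is then dominant as well. Exchanging $\alpha$ and $\beta$ gives another factorization of the same product. So on a generic fiber, $(t-\beta)/(t-\alpha)$ lies on finitely many lines. This ratio, $\alpha$ and $\beta$ determine the point of the fiber. The fiber thus has dimension at most three, and
\begin{equation}\label{eq:up}
\dim Y\le2k+1-e_1-e_1'.
\end{equation}
By Lemma~\ref{lem:chain}(a), both $e_1-e_{c-1}$ and $e_1'-e'_{c-1}$ are at least $c-2$. Comparing \eqref{eq:low} and \eqref{eq:up}, we get equality throughout. As $c\ge3$, this gives $e_1-e_2=e_1'-e_2'=1$.

The argument is symmetric in $V$ and $W$, so assume $e_1\ge e_1'$. Put $m=e_1+1\ge3$. By Lemma~\ref{lem:chain}(a), $V^{(1)}=\gamma P_{m-2}$, where $\gamma$ spans $V^{(m-1)}$. By dominance, $\gamma$ is a unit for generic $t$. The pairs $(t,\gamma)$ form a variety of dimension
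\begin{equation}\label{eq:dimY}
\dim Y+1=2(k-m)+4+(e_1-e_1').
\end{equation}

We bound its tangent space at a generic point. Let $U=\gamma^{-1}V\supseteq P_{m-1}$. The space $U+tU$ has dimension $2k-m+1<N$. Counting dimensions shows that $(v,v')\mapsto v+tv'$ maps $(U/P_{m-1})^2$ bijectively onto $(U+tU)/P_m$. We also have $t^{m+1}\notin U+tU$. Indeed, this condition is open on $Y$, and at the point $(t-\alpha)^{-1}\in Y$ it reads $(t-\alpha)^{-1}\notin U+tU$. That holds for some $\alpha$, because the vectors $(t-\alpha)^{-1}$ span $\C^N$. Consequently, for $v,v'\in U$,
\begin{equation}\label{eq:direct}
v+tv'\in P_{m+1}\ \Longrightarrow\ v,v'\in P_{m-1}.
\end{equation}

Let $(\eta,\gamma\xi)$ be a tangent vector. Differentiating $\gamma t^j\in V$ gives
\[
v_j:=t^j\xi+jt^{j-1}\eta\in U,\qquad 0\le j\le m-1,
\]
and these vectors satisfy $v_{j+1}-2tv_j=-t^2v_{j-1}$. Suppose that $\xi=v_0\in P_{m-1}$, which is $k-m$ linear conditions. By \eqref{eq:direct}, all $v_j$ then lie in $P_{m-1}$. Since $m+1<N$, the recursion is an identity of polynomials in $t$, and so is $v_j=t^{j-1}(t\xi+j\eta)$ with $\eta=v_1-tv_0$. The cases $j=m-1$ and $j=m-2$ give $\deg(t\xi+(m-1)\eta)\le1$ and $\deg\eta\le2$. This leaves three parameters for $\eta$ and one for $\xi$.

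The tangent space therefore has dimension at most $k-m+4$. By \eqref{eq:dimY}, $m=k$ and $e_1=e_1'=k-1$. Lemma~\ref{lem:chain}(a) finishes the proof.
\end{proof}

The next lemma handles corank two and competing supports. Its proof is an instance of the Noether--Fano method \cite{IM}.

\begin{lem}\label{lem:nf}
Let $V,V'$ be full of dimension $k\ge2$, with conjugates $W,W'$. Let $V$ be connected and have no cut. Let $\sigma$ be a dominant rational map from $\PP(V')\times\PP(W')$ to $\PP(V)\times\PP(W)$ that preserves products up to a scalar. Then $\sigma(a,b)$ is $(ua,u^{-1}b)$ or $(ub,u^{-1}a)$ for a fixed unit $u$, and $V'\sim V$ or $V'\sim W$, respectively.
\end{lem}
\begin{proof}
Write $\sigma=(f,f')$, where each of $f,f'$ is a vector of bihomogeneous polynomials without a common factor. Then $f_nf_n'=Qa_nb_n$ for all $n$. Here $Q$ is a polynomial, since the $a_nb_n$ have no common factor.

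If the coordinates in $B=\{n_1,\dots,n_k\}$ are independent on $V$, the standard homogeneous volume form of $\PP(V)$ is a constant multiple of
\[
\Bigl(\prod_{n\in B}v_n\Bigr)\bigwedge_{j=2}^k d\log(v_{n_j}/v_{n_1}).
\]
Pulling back the product of the volume forms of $\PP(V)$ and $\PP(W)$ gives a nonzero polynomial $D$ times the corresponding form on the source. Its degree is $k(\deg f+\deg f'-2)=k\deg Q$.

Let $q$ be an irreducible factor of $Q$, of multiplicity $\nu$. Let $w_n,w_n'$ be its multiplicities in $f_n,f_n'$, so $w_n+w_n'\ge\nu$. Put $I_s=\{n:w_n\ge s\}$. A greedy choice of $B$ gives $\sum_{n\in B}w_n=\sum_{s\ge1}r_V(I_s)$. The same applies to $w'$, which is at least $\nu-s+1$ on $I_s^c$. A wedge of logarithmic differentials has at most a simple pole along $q=0$. So the multiplicity of $q$ in $D$ is at least
\begin{equation}\label{eq:mult}
\sum_{s=1}^{\nu}\bigl(k+\kappa_V(I_s)\bigr)-1 .
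\end{equation}
At a generic zero of $q$, and for $1\le s\le\nu$, the vector $f$ is nonzero and supported in $I_s^c$, while $f'$ is nonzero and supported in $I_s$. By connectedness both sets have at least two elements, so $\kappa_V(I_s)\ge2$. Then \eqref{eq:mult} exceeds $k\nu$ for every factor $q$. Since $\deg D=k\deg Q$, the polynomial $Q$ must be constant.

Neither $f$ nor $f'$ is constant, so unique factorization gives the two forms of $\sigma$. In either case $|u|^2W=W$, so $|u|$ is constant.
\end{proof}

\begin{prop}\label{prop:main}
Let $T$ be connected and let $V$ have no cut. Then one of the following holds:
\begin{enumerate}
\item[(i)] $c=1$, and a generic $z\in X$ has one factorization.
\item[(ii)] $c=2$, $V\sim W$, and a generic $z\in X$ has exactly two factorizations.
\item[(iii)] $k\ge3$, $V\sim W$, and $V=\gamma P_{k-1}$.
\item[(iv)] $N=2k$, and $X=VW$ is a hyperplane.
\end{enumerate}
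If (iii) and (iv) fail, then every $V'$ with $\dim V'\le k$ and $X\subseteq X(V')$ satisfies $V'\sim V$ or $V'\sim W$.
\end{prop}
\begin{proof}
Assume that (iv) fails. If $c=1$, use Lemma~\ref{lem:contact}(a). If $c\ge3$, Lemmas~\ref{lem:castel} and~\ref{lem:three} give $V=uW=\gamma P_{k-1}$. Then $|u|^2V=V$, so $|u|$ is constant and (iii) holds.

Let $c=2$. By Lemma~\ref{lem:castel}, $N\ge5$, and after a M\"obius transformation $a=\gamma_1(t-\alpha)$ and $b=\gamma_2(t-\beta)$. Here $\alpha\ne\beta$, because $\dim(bK+aL)=3$. The only other factorization exchanges $\alpha$ and $\beta$. Passing to it is a rational involution different from the identity. The first form in Lemma~\ref{lem:nf} would force $u$ to be constant, so $V\sim W$.

For the last claim, dimensions force $\dim V'=k$ and $X(V')=X$. The two spaces therefore share $T$, $X^\vee$, $E$ and $c$. If $c=1$, send $(a',b')\in V'\times W'$ to the factorization of $a'b'$ in $V\times W$. If $c=2$, Lemma~\ref{lem:chain}(b) shows that $K'$ and $L'$ are also of the form \eqref{eq:rs}, with the same $t$. The spaces $K$ and $K'$ are spanned by first factors of $z=a'b'$, so they depend only on $z$. Send $(a',b')$ to the unique factorization $(a,b)$ in which $a$ has the same root as $a'$, that is, $a^{-1}K=a'^{-1}K'$. In both cases the map is single valued with constructible graph, hence rational. It has finite fibers, hence is dominant. Lemma~\ref{lem:nf} applies.
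\end{proof}

The converse requires second solutions of the form $(v,\bar v)$.

\begin{lem}\label{lem:parity}
(a) Let $\dim A=d\ge2$ and $\dim A\overline A\le2d-1$. For almost every $v\in A$ there is $v'\in A$ with $|v'|=|v|$ that is not a multiple of $v$. If $A=\overline A$ and $d\ge3$, then $v'$ can be chosen not to be a multiple of $\bar v$ either.

(b) Let a partition violate \eqref{eq:part}. For almost every $v\in V$ there is a nonconstant $u$, constant on each block, with $|u|=\one$ and $uv\in V$.
\end{lem}
\begin{proof}
(a) The map $f(v)=v\bar v/\|v\|^2$ sends the compact manifold $\PP(A)$, of real dimension $2d-2$, into a real affine space of at most that dimension. If $f$ is nowhere an immersion, almost every point lies in a fiber of positive dimension. Otherwise $f$ is a local diffeomorphism almost everywhere, and almost every $v$ lies over a regular value. As $f$ is not onto, its degree modulo two is zero, so this fiber has even size.

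If $A=\overline A$ and $d\ge3$, the real points of $\PP(A)$ have an image of dimension at most $d-1\le2d-4$. The complement of this image is connected. Over it, $f$ induces a proper map on the quotient by conjugation, which is a manifold there. The same argument gives an even number of conjugate pairs.

(b) With $m$ blocks, $V$ has codimension at most $(m-1)/2$ in $\bigoplus V|_{I_j}$. For a unit $v\in V$, let $A(v)$ consist of the vectors $uv\in V$ with $u$ constant on blocks. Its dimension $d$ is at least $(m+1)/2$, and $\dim A(v)\overline{A(v)}\le m\le2d-1$. Also $A(v')=A(v)$ for every unit $v'\in A(v)$. The set of $v$ for which the claim fails is semialgebraic. If it had positive measure, it would contain an open subset of some $A(v)$, contrary to (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Assume (C1)--(C4). By (C1), $T$ is connected, and (C2) and (C3) leave only case (i) of Proposition~\ref{prop:main}. This gives uniqueness on $S$. By (C4), $X\not\subseteq X(V(S'))$ for every other support $S'$ of size $k$, so almost no $x$ has a solution supported in $S'$.

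If (C1) or (C2) fails, use Lemma~\ref{lem:parity}. If (C3) or (C4) fails, then $u\bar v$ or $uv$ is the measurement vector of a second solution.
\end{proof}

\subsection{Fourier Magnitude Measurements on a Finite Abelian Group}\label{sec:fourier}
Let $G$ be an abelian group of order $N$. For $x\in\C^G$ we observe $|\hat x(\chi)|$ for all characters $\chi\in\widehat G$, where $\hat x(\chi)=\sum_gx(g)\overline{\chi(g)}$. These data are unchanged by a global phase, by shifts, and by the reflection $x^*(g)=\overline{x(-g)}$. We call a signal with $k$ nonzero entries \emph{determined} if every $k$-sparse signal with the same data arises from it by these operations.

\begin{df}[Exceptional support]
A set $S\subseteq G$ is \emph{exceptional} if at least one of the following holds:
\begin{enumerate}
\item[(E1)] $S$ is an arithmetic progression.
\item[(E2)] $|S+H|-|S|<|H|/2$ for some subgroup $H\ne\{0\}$.
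\item[(E3)] For some $g$ of order two, $S$ and $S+g$ partition a coset of a subgroup.
\item[(E4)] $S=S_0\cup F$, where $F$ is a nonempty union of cosets of a subgroup $H\ne\{0\}$, and $S_0$ lies in one further coset. Moreover, either $|S_0|\ge2$, or $S_0=\{s\}$ and $S=2s-S$.
\end{enumerate}
\end{df}

\begin{thm}[Unique recovery from Fourier magnitudes]\label{thm:fourier}
Let $G$ be a finite abelian group, and let $S\subseteq G$ have size $k\ge3$. If $S$ is not exceptional, almost every complex signal with support $S$ is determined. If $S$ is exceptional, almost none is.
\end{thm}

If $k$ is at most half of the smallest prime factor of $N$, only progressions are exceptional. For complex signals this confirms the conjecture of \cite{BE} when $N$ is prime. In general, counting differences is not enough. The set $\{0,7\}\cup\{1,8,15\}\cup\{3,10,17\}\subset\Z_{21}$ has $8$ elements and $11$ differences up to sign, and it satisfies (E4).

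One case of the proof uses the following result.

\begin{thm}[Loewy \cite{Loewy}]\label{thm:loewy}
Let $A$ be an irreducible square matrix of order at least four. Assume that whenever $|I|,|I^c|\ge2$, one of the submatrices $A[I,I^c]$ and $A[I^c,I]$ has rank at least two. If $B$ has the same principal minors as $A$, then $B$ or $B^{\mathsf T}$ equals $DAD^{-1}$ for a diagonal $D$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:fourier}]
Let $V=V(S)$. Then $W=V(-S)$ and $VW=V(S-S)$. Translation of the frequencies preserves $V$ and $W$. If $I$ is a coset of the annihilator $H^\perp$ of a subgroup $H$, then $r_V(I)$ is the number of $H$-cosets that meet $S$, and $\dim V_I$ is the number contained in $S$. Thus $\kappa_V(I)$ counts the partially filled cosets. Note also that $V(S')\sim V(S)$ forces $S'$ to be a shift of $S$. Indeed, if $V(S')=\hat hV(S)$, then $S+\supp h\subseteq S'$.

In Steps 1--4 we assume that $S$ is not exceptional.

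\emph{Step 1: Reductions.} The partition into components of the generic $T$ is translation invariant, so it consists of the cosets of some $H^\perp$. If $H\ne\{0\}$, it violates \eqref{eq:part}. This reads $2|S+H|-|H|<2k$, which is (E2). Hence $T$ is connected and $N\ge2k$.

Discarding a null set of signals, we need only consider competing supports $S'$ of size $k$ with $X\subseteq X(V(S'))$. For these the two varieties are equal. Taking spans gives $S'-S'=S-S$. After shifting $S$ and $S'$, we may replace $G$ by the subgroup generated by $S-S$.

\emph{Step 2: $V$ has no cut.} We apply Proposition~\ref{prop:main}. In case (iv), $S-S$ omits exactly one element $g$. Then $g=-g\neq0$, and $N=2k$ gives (E3).

In case (iii), the coordinates give $N\ge k+3$ points on a rational normal curve in $\PP(V^*)$, and these points determine the curve. So $\widehat G$ acts faithfully on the curve. An abelian subgroup of $\mathrm{PGL}_2(\C)$ of finite order $N>4$ is cyclic. A generator $\chi$ acts in a suitable coordinate as multiplication by a primitive $N$th root of unity $\zeta$. Up to a common factor, its eigenvalues on $V$ are $1,\zeta^{\pm1},\dots,\zeta^{\pm(k-1)}$, with one choice of sign. They are also the numbers $\overline{\chi(s)}$, $s\in S$. Since $\chi$ is injective on $G$, this gives (E1).

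So (i) or (ii) holds, and every competing support is a shift of $S$ or $-S$. We may thus assume that the competitor is supported in $S$. In case (i) it is a multiple of $x$. In case (ii), $S=g-S$ for some $g$, and the two factorizations come from $x$ and $x^*(\cdot-g)$. In both cases $x$ is determined.

\emph{Step 3: If $V$ has a cut, its corank is one.} We first locate the cut by the method of atoms \cite{Hamidoune}. Let $I$ be a cut of least size, so $|I|\le N/2$.

Suppose that $I=\{\chi,\chi'\}$. Since $S-S$ generates $G$, we have $r_V(I)=2$, and so $V_I\ne0$. A nonzero combination of $\chi$ and $\chi'$ then vanishes outside $S$. Hence $G\setminus S$ lies in a coset of a proper subgroup. As $N\ge2k$, the set $S$ is itself a coset, which is (E2). So $|I|\ge3$.

Let $I'\ne I$ be a translate that meets $I$. Then $I\cup I'\ne\widehat G$. Submodularity, symmetry and connectedness give $\kappa_V(I\cap I')\le1$ and $\kappa_V(I\setminus I')\le1$. One of these sets is a smaller cut, a contradiction. Thus $I$ is a coset, and we may take $I=H^\perp$ with $\{0\}\ne H\ne G$. Exactly one $H$-coset is partially filled, and $S$ meets at least two. Since (E4) fails, after a shift
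\[
S=\{0\}\cup F,\qquad F=F+H\neq\emptyset,\qquad S\ne-S .
\]

Let $\bar S$ be the image of $S$ in $G/H$. Add a new index $e$, and define
\[
\tilde V=\{(\hat y,y(0)):\ y\in\C^{G/H},\ \supp y\subseteq\bar S\}\subseteq\C^{I\cup\{e\}}.
\]
On a coset $\chi_jI$, the vector $\hat x$ is the transform of the signal $y_j$ obtained by summing $x\overline{\chi_j}$ over $H$-cosets, and $y_j(0)=x(0)$. By counting dimensions, this identifies $V$ with the tuples $(v_j)\in\tilde V^{|H|}$ whose $e$-coordinates agree. The same holds for $W$ and the conjugate $\tilde W$ of $\tilde V$. For $J\subseteq I$ we obtain $\kappa_{\tilde V}(J)=\kappa_V(J)$. By minimality of $I$, the space $\tilde V$ has no cut.

Let $\tilde T_j=b_j\tilde V+a_j\tilde W$. An element of $\tilde T_j$ with zero $e$-coordinate can be written as $b_jv+a_jw$ with $v_e=w_e=0$, by subtracting a multiple of $(a_j,-b_j)$. It therefore extends by zero to an element of $T$. A component of $\tilde T_j$ not containing $e$ would then disconnect $T$. So $\tilde T_j$ is connected, and Proposition~\ref{prop:main} applies to $\tilde V$.

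In case (iv), the normal of the hyperplane has a nonzero $e$-coordinate, by connectedness. Then $|y(0)|^2$ is a linear function of $|\hat y|^2$. This is false, since unit spikes at $0$ and at another point of $\bar S$ have the same magnitudes. In cases (ii) and (iii), $\tilde V=u\tilde W$ with $u$ a unit. As $\one\in\tilde W$, we have $u=(\hat h,h(0))$ with $h(0)\ne0$. Then $\supp h-\bar S\subseteq\bar S$ gives $\bar S=-\bar S$, contrary to $S\ne-S$. So $\tilde V$ has corank one.

Choose generic $\tilde\lambda_j\in\tilde T_j^\perp$. Their $e$-coordinates are nonzero, so we can rescale them by nonzero factors to make these coordinates sum to zero. Deleting the $e$-coordinates gives $\lambda\in\C^N$ with
\[
\lambda\cdot(vw)=\sum_j\tilde\lambda_j\cdot(v_jw_j),\qquad v\in V,\ w\in W .
\]
Thus $\lambda\perp T$. Suppose that $\lambda\perp vW$. The functional $w\mapsto\tilde\lambda_j\cdot(v_jw)$ on $\tilde W$ vanishes when $w_e=0$, and it vanishes at $b_j$. So it is zero, and $v_j\in\C a_j$. The common $e$-coordinate gives $v\in\C a$. Hence $c=1$, and almost every $x$ is unique on $S$ up to a global phase.

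\emph{Step 4: Competing supports when $V$ has a cut.} Let the columns of $\Psi$ be an orthonormal basis of $V$. Put $\Pi=\Psi\Psi^*$ and
\[
\Delta(\lambda)=\det\bigl(\Psi^*\operatorname{diag}(\lambda)\Psi\bigr).
\]
By the Cauchy--Binet formula, the monomials of $\Delta$ are $\prod_{n\in B}\lambda_n$ with $|B|=r_V(B)=k$. A factorization of $\Delta$ would split the variables into sets $J,J^c$ with $\kappa_V(J)=0$. So $\Delta$ is irreducible. Since $c=1$, the variety $X^\vee$ is a hypersurface, and it must be $\{\Delta=0\}$. The same holds for a competing support $S'$. Both determinants equal one at $\lambda=\one$, so $\Delta'=\Delta$.

It follows that $V$ and $V(S')$ have the same rank function. Thus $S'$ also has exactly one partially filled $H$-coset. That coset contains one point of $S'$, because $k\equiv1\pmod{|H|}$, and we shift this point to $0$. Moreover, $\Delta(\one+w)=\det(\mathrm{Id}+\operatorname{diag}(w)\Pi)$ shows that $\Pi$ and $\Pi'$ have the same principal minors.

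We have $\Pi(\chi,\chi')=\widehat{\one_S}(\chi/\chi')/N$, which equals $1/N$ when $\chi/\chi'\notin I$. The same holds for $\Pi'$. Fix $\psi\notin I$, and let $A,B$ be the principal submatrices of $\Pi,\Pi'$ on $I\cup\{\psi\}$. The row and column of $\psi$ make $A$ irreducible.

Let $J\subsetneq I$ with $|J|\ge2$. On the rows in $J$, all columns of $\Pi$ outside $I$ coincide. So the off-diagonal block of $A$ on these rows has the rank of $\Pi[J,J^c]$. This rank is the number of eigenvalues of $\Psi^*\operatorname{diag}(\one_J)\Psi$ in $(0,1)$, which is $\kappa_V(J)\ge2$. Theorem~\ref{thm:loewy} applies. Transposition replaces $S'$ by $-S'$, so we may assume $B=DAD^{-1}$. The column of $\psi$ forces $D$ to be scalar. Hence $\widehat{\one_{S'}}=\widehat{\one_S}$ and $S'=S$. Together with Step 3, this proves the first statement.

\emph{Step 5: Exceptional supports.} If $S=S+H$ with $H\ne\{0\}$, then $V$ is preserved by every vector of phases that is constant on the cosets of $H^\perp$. This gives a continuum of inequivalent solutions. So assume that $S$ has no period. The signals equivalent to $x$ and supported in $S$ are then multiples of $x$ or, if $S=g-S$, of $x^*(\cdot-g)$.

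In cases (E1) and (E3), and in case (E2) with $S$ inside one coset of $H$, we have $|S-S|\le2k-1$. Lemma~\ref{lem:parity}(a) gives an inequivalent solution. If $S=g-S$, use its second part, after multiplying the coordinates by phases that turn $x\mapsto x^*(\cdot-g)$ into conjugation.

In case (E2) with $S$ meeting two cosets, Lemma~\ref{lem:parity}(b) gives a solution $u\hat x$, with $u$ nonconstant but constant on $H^\perp$. Some $\chi\in H^\perp$ is nonconstant on $S$, so $\hat x(\chi)$ and $\hat x(1)$ are independent linear forms. Almost surely, the ratio of the values of $\overline{\hat x}/\hat x$ at $\chi$ and at $1$ is not a root of unity. Hence this solution is not a reflection of $x$.

In case (E4) with $|S_0|\ge2$, shift so that $S_0\subseteq H$, and let $x_0$ be the restriction of $x$ to $S_0$. Define $h$ by $\hat h=\overline{\hat x_0}/\hat x_0$. It is supported in $H$. By the argument just given, $\hat h$ is almost surely not a multiple of a character, so $h$ has at least two nonzero entries. The convolution $y=h*x$ has the same data as $x$ and is supported in $(-S_0)\cup F$. For $f\in F$ and fixed $x_0$, the value $y(f)$ is a linear form involving at least two entries of $x$ on $F$. So $|y(f)|$ almost surely differs from every $|x(g)|$, and $y$ is not equivalent to $x$.

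In the remaining case of (E4), take $s=0$ and normalize $x(0)>0$. Let $\hat y=\overline{\hat x}$ on $H^\perp$ and $\hat y=\hat x$ elsewhere. Then $y-x$ is the average of $x^*-x$ over $H$-cosets, so it is supported in $F$. Fix $\psi\notin H^\perp$. For each of $\hat y/\hat x$ and $\hat y/\overline{\hat x}$, the ratio of the values at $1$ and at $\psi$ is almost surely not a root of unity. Thus $y$ is not equivalent to $x$.
\end{proof}

\section{Conclusion}
For complex signals with at least three nonzero entries, almost everywhere uniqueness from the full periodic Fourier magnitudes is decided by the additive structure of the support. It fails on four explicit families and holds on every other support, in every dimension. For arbitrary complex measurement vectors whose measurement space is full, of dimension $k$ and without a cut, it is decided by the partition property and three further conditions. The results are qualitative and give neither stability bounds nor an algorithm. Real-valued signals form a null set among complex ones, and their classification is not settled here.

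\begin{thebibliography}{99}
\bibitem{BCE} R.~Balan, P.~Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, pp. 345--356, 2006.
\bibitem{BCMN} A.~S. Bandeira, J.~Cahill, D.~G. Mixon, and A.~A. Nelson, ``Saving phase: Injectivity and stability for phase retrieval,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~37, 2014.
\bibitem{FMNW} M.~Fickus, D.~G. Mixon, A.~A. Nelson, and Y.~Wang, ``Phase retrieval from very few measurements,'' \emph{Linear Algebra Appl.}, vol.~449, 2014.
\bibitem{OE} H.~Ohlsson and Y.~C. Eldar, ``On conditions for uniqueness in sparse phase retrieval,'' arXiv preprint, Aug. 2013.
\bibitem{Ranieri} J.~Ranieri, A.~Chebira, Y.~M. Lu, and M.~Vetterli, ``Phase retrieval for sparse signals: Uniqueness conditions,'' arXiv:1308.3058, 2013.
\bibitem{JOH} K.~Jaganathan, S.~Oymak, and B.~Hassibi, ``Sparse phase retrieval: Uniqueness guarantees and recovery algorithms,'' arXiv:1311.2745, 2013.
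\bibitem{BE} T.~Bendory and D.~Edidin, ``Toward a mathematical theory of the crystallographic phase retrieval problem,'' \emph{SIAM J. Math. Data Sci.}, vol.~2, no.~3, pp. 809--839, 2020.
\bibitem{ES} D.~Edidin and A.~Suresh, ``The generic crystallographic phase retrieval problem,'' arXiv:2307.06835, 2023.
\bibitem{ZZ} R.~Zhang and H.~Zhang, ``Stability of sparse crystallographic phase retrieval,'' arXiv:2611.40405, 2026.
\bibitem{Kemperman} J.~H.~B. Kemperman, ``On small sumsets in an abelian group,'' \emph{Acta Math.}, vol.~103, 1960.
\bibitem{GHT} S.~J. Gortler, A.~D. Healy, and D.~P. Thurston, ``Characterizing generic global rigidity,'' \emph{Amer. J. Math.}, vol.~132, 2010.
\bibitem{CC} L.~Chiantini and C.~Ciliberto, ``Weakly defective varieties,'' \emph{Trans. Amer. Math. Soc.}, vol.~354, 2002.
\bibitem{Ghezzi} L.~Ghezzi, ``A generalization of the Strong Castelnuovo Lemma,'' \emph{J. Algebra}, vol.~323, 2010.
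\bibitem{Loewy} R.~Loewy, ``Principal minors and diagonal similarity of matrices,'' \emph{Linear Algebra Appl.}, vol.~78, pp. 23--64, 1986.
\bibitem{Draisma} J.~Draisma, S.~Eggleston, R.~Pendavingh, J.~Rau, and C.~H. Yuen, ``The amoeba dimension of a linear space,'' \emph{Proc. Amer. Math. Soc.}, vol.~152, 2024.
\bibitem{MZ} D.~Mirandola and G.~Z\'emor, ``Critical pairs for the product Singleton bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{GKZ} I.~M. Gelfand, M.~M. Kapranov, and A.~V. Zelevinsky, \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser, 1994.
\bibitem{Green} M.~L. Green, ``Koszul cohomology and the geometry of projective varieties,'' with an appendix by M.~Green and R.~Lazarsfeld, \emph{J. Differential Geom.}, vol.~19, 1984.
\bibitem{IM} V.~A. Iskovskikh and Yu.~I. Manin, ``Three-dimensional quartics and counterexamples to the L\"uroth problem,'' \emph{Mat. Sb.}, vol.~86, 1971.
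\bibitem{Hamidoune} Y.~O. Hamidoune, ``An isoperimetric method in additive theory,'' \emph{J. Algebra}, vol.~179, 1996.
\end{thebibliography}
\end{document}
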